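\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\R}{\mathrel{\cR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\newtheorem*{claim}{Claim}

\title{An Elementary Proof that Smallest Counterexamples for Markov Decision Processes are Hard to Find and to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
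In the abstraction-refinement framework of Chadha and Viswanathan, a
counterexample for a Markov decision process (MDP) is another MDP that
violates the property, together with a simulation into the system. Its
size counts states, edges, related pairs and the bits of the
probabilities. They proved that finding the smallest counterexample is
$\NP$-complete and, unless $\NP$ has quasi-polynomial time algorithms,
that it cannot be approximated within $O(2^{\log^{1-\epsilon}n})$. The
second proof depends on the PCP theorem and parallel repetition. We
obtain both results from one short reduction from satisfiability, which
uses neither. The reduction also improves the factor to
$O(n^{1-\epsilon})$ and weakens the assumption to $\PT\neq\NP$. If the
bits of the probabilities are not counted, a variant gives the factor
$O(n^{1/2-\epsilon})$ under the same assumption.
\end{abstract}

\section{Introduction}
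\label{sec:intro}

Counterexample guided abstraction-refinement \cite{cgjlv00} verifies a
large system through a sequence of small abstractions. When an
abstraction violates the property, the model checker produces a
counterexample, which either exposes an error in the system or shows
where the abstraction must be refined. Every counterexample has to be
analyzed, so one would like it to be small.

Chadha and Viswanathan \cite{cv} developed this approach for Markov
decision processes (MDPs) and the safety fragment of PCTL. They showed
that finite sets of paths, tree-like structures and Markov chains cannot
explain all violations, and they therefore allowed any MDP simulated by
the system to serve as a counterexample. The main complexity result of
their paper is a lower bound for this notion, in two parts
\cite[Section 3.5]{cv}.
\begin{enumerate}
\item[(A)] Deciding whether there is a counterexample of size at most
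  $k$ is $\NP$-complete.
\item[(B)] Unless $\NP\subseteq\mathsf{DTIME}(n^{\mathrm{polylog}\,n})$,
  the smallest counterexample cannot be approximated in polynomial time
  within $O(2^{\log^{1-\epsilon}n})$, where $n$ is the size of the input.
\end{enumerate}
This is why their framework works with counterexamples that are only
minimal under deletion of edges. They prove (A) by a reduction from
exact $3$-cover, with an exact count of the bits in a counterexample.
They prove (B) by a second reduction, from the directed Steiner network
problem. The inapproximability of that problem \cite{dk99} comes from
Label Cover, and hence from the PCP theorem \cite{almss98} and the
parallel repetition theorem \cite{raz98}.

In this paper we show that none of this machinery is needed, because the
definition of a counterexample creates a gap by itself. Suppose that the
system moves to $q$ with probability $1-2^{-\ell}$ and to $q'$ with
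probability $2^{-\ell}$. A counterexample of size less than $\ell$ cannot
contain a number as small as $2^{-\ell}$. If it is to lose no
probability, one of its states must be simulated by \emph{both} $q$ and
$q'$. Repeating this once for each clause of a Boolean formula forces a
single path of the counterexample to satisfy all the clauses. We are free
to make $\ell$ any polynomial, and this gives the gap.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove (A) and (B) with one reduction from satisfiability
  (Theorem~\ref{thm:main}). Its analysis consists of two short lemmas,
  and needs only crude estimates of size. Outside results enter only as
  the $\NP$-hardness of satisfiability and, for membership in $\NP$, as
  polynomial time algorithms for model checking and maximum flow.
\item For the size measure of \cite{cv}, the proof gives more than (B).
  Unless $\PT=\NP$, no factor $O(n^{1-\epsilon})$ is achievable, even for
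  acyclic MDPs and one fixed reachability formula. The exponent is
  optimal, since a copy of the system is an $O(n)$-approximation.
\item The reduction uses the fact that this measure counts the bits of
  probabilities. We show separately that, unless $\PT=\NP$, no factor
  $O(n^{1/2-\epsilon})$ is achievable even if they are not counted
  (Theorem~\ref{thm:short}). This is not needed for (A) or (B).
\end{enumerate}
We do not revisit the algorithms of \cite{cv} for generating minimal
counterexamples, checking validity and refining abstractions.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main}
proves the lower bound, and Section~\ref{sec:short} presents the variant.
We compare with earlier work in Section~\ref{sec:related} and close with
open questions in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

Our definitions are those of \cite{cv}.

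\subsection{MDPs and PCTL-safety}

An \emph{MDP} is a tuple $\cM=(\Q,q_{\mathcal I},\delta,\sL)$. Here $\Q$
is a finite set of states, $q_{\mathcal I}$ is the initial state, $\sL(q)$
is a set of propositions, and $\delta(q)$ is a finite non-empty set of
rational sub-probability measures on $\Q$, called the \emph{choices} of
$q$. A state has \emph{no transitions} if its only choice is the zero
measure. A \emph{successor} of a choice $\mu$ is a state $q'$ with
$\mu(q')>0$. An \emph{edge} is a triple $(q,\mu,q')$ where
$\mu\in\delta(q)$ and $q'$ is a successor of $\mu$. We write $[q]$ for the
unit mass at $q$.

Safety formulas form a fragment of PCTL, in which a bound
$\cP_{<p}(\cdot)$ or $\cP_{\le p}(\cdot)$ is required to hold under every
scheduler. All that we need about the whole fragment is that PCTL
formulas can be model checked on MDPs in polynomial time \cite{ba95}. Our
lower bounds use the safety formula
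\[
  \psi_0=\cP_{<1}(\Diamond P).
\]
Call a state \emph{winning} if it violates $\psi_0$, that is, if some
scheduler reaches a state labeled $P$ from it with probability $1$. A
winning state that is not labeled $P$ has a \emph{winning choice}: one of
total mass $1$ whose successors are all winning. Indeed, any choice that
such a scheduler takes with positive probability in its first step has
this property.

\subsection{Simulation and Counterexamples}

Let $\cE=(\Q_\cE,q_\cE,\delta_\cE,\sL_\cE)$ and $\cM$ be disjoint MDPs, and
let $\cR\subseteq\Q_\cE\times\Q$. A measure $\mu$ on $\Q$ \emph{matches} a
measure $\nu$ on $\Q_\cE$ if
\begin{equation}
\label{eq:match}
  \nu(A)\le\mu(\cR(A))\qquad\text{for all }A\subseteq\Q_\cE .
\end{equation}
The relation $\cR$ is a \emph{simulation} if $q_\cE\R q_{\mathcal I}$ and,
whenever $e\R q$, the states $e$ and $q$ have the same label and every
choice of $e$ is matched by some choice of $q$. This is the canonical
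simulation of \cite{cv}. Their $\cR$-closed sets are the sets $A\cup A'$
with $A\subseteq\Q_\cE$ and $\cR(A)\subseteq A'\subseteq\Q$, so their
condition on closed sets is \eqref{eq:match}.

\begin{proposition}
\label{prop:match}
Let $\mu$ match $\nu$, and let $q\in\Q$.
\begin{enumerate}
\item[(a)] If $\nu(f)>\mu(\Q\setminus\{q\})$, then $f\R q$.
\item[(b)] If $\nu$ has total mass $1$ and $\mu(q)>0$, then $f\R q$ for
  some successor $f$ of $\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply \eqref{eq:match} to $A=\{f\}$ for (a), and to the set of all
successors of $\nu$ for (b).
\end{proof}

\begin{definition}
Let $\cM$ violate a safety formula $\psi$. A \emph{counterexample} is a
pair $(\cE,\cR)$ such that $\cE$ violates $\psi$ and $\cR$ is a simulation
of $\cE$ by $\cM$. The size $|\cM|$ of an MDP is its number of states and
edges plus the total size of the probabilities on its edges. The size of
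$(\cE,\cR)$ is $|\cE|+|\cR|$.
\end{definition}

As in \cite{cv}, a probability is written as a numerator and a
denominator in binary. The number $1$ is the cheapest, and takes at most
two bits. A positive probability that is at most $2^{-\ell}$ has
denominator at least $2^\ell$, and so takes at least $\ell$ bits. A copy
of $\cM$ is always a counterexample, of size at most $2|\cM|$.

An algorithm \emph{approximates within $r$} if it outputs a number
between $s$ and $rs$, where $s$ is the size of the smallest
counterexample. Lower bounds for such algorithms also apply to algorithms
that output a counterexample.

\section{Computing Counterexamples}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Consider inputs consisting of an MDP $\cM$ and a safety formula $\psi$
that $\cM$ violates, and let $n=|\cM|+|\psi|$.
\begin{enumerate}
\item Given also $k\le 2|\cM|$, it is $\NP$-complete to decide whether
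  there is a counterexample of size at most $k$.
\item Let $\epsilon>0$. Unless $\PT=\NP$, no polynomial time algorithm
  approximates the smallest counterexample within $O(n^{1-\epsilon})$.
\end{enumerate}
Both lower bounds hold even if $\cM$ is acyclic and $\psi=\psi_0$.
\end{theorem}

Part 1 is (A). Part 2 implies (B), because
$2^{\log^{1-\epsilon}n}=O(\sqrt n)$ and
$\PT\subseteq\mathsf{DTIME}(n^{\mathrm{polylog}\,n})$.

\subsection{The Reduction}
\label{sec:reduction}

Let $\varphi=C_1\wedge\dots\wedge C_m$ be a CNF formula with $m\ge1$
distinct non-empty clauses. Satisfiability of such formulas is
$\NP$-complete \cite{cook71}. Name the variables $x_{m+1},\dots,x_N$, so
that $x_1,\dots,x_m$ are dummy variables that occur in no clause. Words
in $\{0,1\}^N$ are read as assignments.

\begin{notation}
Let $\cC=\{\top,C_1,\dots,C_m\}$, and put $C_i=\top$ for $m<i\le N$. For
$C\in\cC$, let $C[i,b]=\top$ if setting $x_i=b$ makes a literal of $C$
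true, and let $C[i,b]=C$ otherwise. In particular, $\top[i,b]=\top$.
\end{notation}

In our MDP the scheduler announces an assignment, one bit at a time. A
register holds a clause until the clause is satisfied. In step $i$ the
register is overwritten by $C_i$ with a very small probability.

Formally, fix an integer $\ell\ge1$ and let $\eta=2^{-\ell}$. The states of
$\cM$ are the triples $(i,b,C)$ with $0\le i\le N$, $b\in\{0,1\}$ and
$C\in\cC$, and the initial state is $(0,0,\top)$. A proposition $B$ holds
where $b=1$, and $P$ holds where $i=N$ and $C=\top$. For $1\le i\le N$, the
state $(i-1,a,C)$ has two choices, one for each bit $b$:
\begin{equation}
\label{eq:rule}
  (1-\eta)\,\bigl[(i,b,C[i,b])\bigr]\;+\;\eta\,\bigl[(i,b,C_i)\bigr].
\end{equation}
States with $i=N$ have no transitions.

The MDP is acyclic. It has $O(N^2)$ states and edges, and $\eta$ labels an
edge out of the initial state. Hence $\ell\le|\cM|=O(N^2\ell)$. Moreover,
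$\cM$ violates $\psi_0$ whether or not $\varphi$ is satisfiable. To see
this, let the scheduler choose a bit that satisfies the clause in the
register whenever it can. After step $m$ the register can change only to
$\top$, and it does so at the latest when a variable of its clause is
reached.

Now consider a scheduler that ignores the register and plays a fixed
word. The set of values that the register may then hold is given by
\[
  S(\lambda)=\{\top\},\qquad
  S(wb)=\{C[i,b]\mid C\in S(w)\}\cup\{C_i\}\quad\text{for }|wb|=i,
\]
where $\lambda$ is the empty word. Every $S(w)$ contains $\top$. The clause
$C_j$ enters in step $j\le m$, before any of its variables is set, and it
stays until one of its literals is made true. Therefore
\begin{equation}
\label{eq:sat}
  \text{for }|w|=N,\qquad S(w)=\{\top\}\iff w\text{ satisfies }\varphi .
\end{equation}
We write $\Q_w=\{(|w|,b,C)\mid C\in S(w)\}$, where $b$ is the last bit of
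$w$, or $0$ if $w=\lambda$.

\subsection{The Size of Counterexamples}

\begin{lemma}
\label{lem:yes}
If $\varphi$ is satisfiable, then there is a counterexample for $\cM$ and
$\psi_0$ of size less than $4N^2$.
\end{lemma}
\begin{proof}
Let $w=w_1\cdots w_N$ satisfy $\varphi$. Take for $\cE$ the path
$e_0\to e_1\to\dots\to e_N$ with all probabilities equal to $1$, and let
$\cR(e_i)=\Q_{w_1\cdots w_i}$. The states in $\cR(e_i)$ have a common label.
For $i<N$ this is because they have the same bit, and for $i=N$ it
follows from \eqref{eq:sat}. Give $e_i$ this label. Then $e_N$ is labeled
$P$, so $\cE$ violates $\psi_0$.

For every $q\in\cR(e_{i-1})$, the choice of $q$ with bit $w_i$ puts all its
mass on $\cR(e_i)$, and so it matches $[e_i]$. The state $e_N$ has no
transitions. Thus $\cR$ is a simulation. Since $|\cC|\le N$ and $N\ge2$,
the size is at most $(N+1)+N+2N+(N+1)N<4N^2$.
\end{proof}

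\begin{lemma}
\label{lem:no}
If there is a counterexample for $\cM$ and $\psi_0$ of size less than
$\ell$, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $(\cE,\cR)$ be such a counterexample. Every positive probability in
$\cE$ is greater than $\eta$. We show by induction on $i\le N$ that there
are a word $w$ of length $i$ and a winning state $e$ of $\cE$ with
$\Q_w\subseteq\cR(e)$. For $i=0$, take the initial state.

Suppose that $w$ and $e$ have been found for $i-1$. Since $e$ is related to
a state of level $i-1<N$, it is not labeled $P$, and so it has a winning
choice $\nu$. For each $C\in S(w)$, the state of $\Q_w$ with register $C$
has a choice $\mu_C$ that matches $\nu$. Let $b_C$ be the bit of $\mu_C$,
and let $b=b_\top$. By Proposition~\ref{prop:match}(b) applied to
$\mu_\top$, some successor $f$ of $\nu$ satisfies
\[
  f\R(i,b,C_i).
\]
Now $\nu(f)>\eta$, while $\mu_C$ has mass at most $\eta$ outside the state
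$(i,b_C,C[i,b_C])$. So Proposition~\ref{prop:match}(a) gives
\[
  f\R(i,b_C,C[i,b_C])\qquad\text{for every }C\in S(w).
\]
Related states agree on the proposition $B$, so every $b_C$ equals $b$.
The two displays now say that $\Q_{wb}\subseteq\cR(f)$. Since $f$ is
winning, the induction is complete.

For $i=N$, all the states of $\Q_w$ have the label of $e$. The one with
register $\top$ is labeled $P$, and hence so are all of them. Thus
$S(w)=\{\top\}$, and $w$ satisfies $\varphi$ by \eqref{eq:sat}.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Take $k=4N^2$ and $\ell=k+1$, so that $k\le|\cM|$. By
Lemmas~\ref{lem:yes} and~\ref{lem:no}, there is a counterexample of size at
most $k$ if and only if $\varphi$ is satisfiable.

For membership in $\NP$, guess $(\cE,\cR)$ of size at most $k$, using only
propositions that occur in the input, and model check $\cE$. To test
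\eqref{eq:match} for a pair of choices $\nu,\mu$, we use a flow network, as
in \cite{bem00}. It has an arc of capacity $\nu(e)$ from the source to each
$e$, an arc of infinite capacity for each pair in $\cR$, and an arc of
capacity $\mu(q)$ from each $q$ to the sink. Its minimum cut has value
$\min_A\bigl(\nu(\Q_\cE\setminus A)+\mu(\cR(A))\bigr)$. So \eqref{eq:match}
holds exactly when the maximum flow is $\nu(\Q_\cE)$, which can be decided
in polynomial time.

(2) We may assume $\epsilon<1$. Take $\ell=N^c$ with
$c=\lceil4/\epsilon\rceil$. Then $\cM$ can be built in polynomial time, and
$n=O(N^{c+2})$. Run an algorithm that approximates within
$O(n^{1-\epsilon})$. If $\varphi$ is unsatisfiable, its output is at least
$N^c$ by Lemma~\ref{lem:no}. If $\varphi$ is satisfiable, then by
Lemma~\ref{lem:yes} its output is
\[
  O\bigl(N^{2+(c+2)(1-\epsilon)}\bigr)=O(N^{c-2\epsilon}).
\]
For all large $N$, comparing the output with $N^c$ decides satisfiability.
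\end{proof}

\begin{remark}
If only (A) is wanted, and the formula may depend on the instance, a star
is enough. Given a graph $(V,F)$ with $F\neq\emptyset$, let $\cM$ have an
unlabeled initial state with one choice $[v]$ for each $v\in V$, where the
leaf $v$ is labeled $P_v$. Let
$\psi=\bigvee_{uv\in F}\cP_{\le0}(\mathsf X(P_u\vee P_v))$. In a
counterexample, each successor of the initial state has the label of a
leaf, and these labels must form a vertex cover. Each successor costs a
state, an edge, a pair of $\cR$ and a number, and the initial state costs
$2$. A sub-star meets this bound. So, if $\beta$ is the size of the number
$1$ and $r\le|V|$, there is a vertex cover with at most $r$ vertices if and
only if there is a counterexample of size at most
$k=2+(3+\beta)r\le2|\cM|$.
\end{remark}

\section{Hardness without Long Numbers}
\label{sec:short}

Theorem~\ref{thm:main} is now proved. One may still ask whether the gap is
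only an effect of counting bits. In this section the cost of edges takes
over the role of the small probability.

\begin{theorem}
\label{thm:short}
Let $0<\epsilon<1/2$. Unless $\PT=\NP$, no polynomial time algorithm
approximates the smallest counterexample for $\psi_0$ within
$O(n^{1/2-\epsilon})$, even for acyclic MDPs whose probabilities have
$O(\log n)$ bits. This remains true if probabilities are left out of the
sizes of both the input and the counterexample.
\end{theorem}
\begin{proof}
Keep $\varphi$, $\cC$ and $S(w)$ from Section~\ref{sec:reduction}. Let
$K=2^d$ with $d\ge1$, and call the vectors in $\mathbb F_2^d$ \emph{tags}.
The MDP $\cM$ has an unlabeled initial state $s$. For $0\le i\le N$,
$b\in\{0,1\}$, $C\in\cC$ and each tag $t$, it has the following states.
\begin{itemize}
\item An \emph{open} state $(i,b,C,t)$, labeled by a proposition $P_t$, and
  also by $B$ if $b=1$.
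\item A \emph{hidden} state $(i,C,t)$, labeled $P$ if $i=N$ and $C=\top$,
  and unlabeled otherwise.
\end{itemize}
The only choice of $s$ is uniform on the states $(0,0,\top,t)$. The only
choice of $(i,b,C,t)$ is $[(i,C,t)]$. For $1\le i\le N$ and each bit $b$,
the state $(i-1,C,u)$ has a choice that picks a tag $t$ uniformly and moves
to
\[
  (i,b,C[i,b],t)\ \text{ if }u\cdot t=0,\qquad
  (i,b,C_i,t)\ \text{ if }u\cdot t=1.
\]
Hidden states of level $N$ have no transitions. The scheduler of
Section~\ref{sec:reduction} shows that $\cM$ violates $\psi_0$. There are
$O(N^2K^2)$ states and edges.

Suppose that $w$ satisfies $\varphi$. Put $w_0=0$ and
$S_i=S(w_1\cdots w_i)$. Let $\cE$ have an initial state $h_{-1}$ and states
$f_{i,t}$, $h_i$ for $0\le i\le N$. From $h_{i-1}$ it moves uniformly to the
states $f_{i,t}$, and from $f_{i,t}$ it moves to $h_i$. Relate $h_{-1}$ to
$s$, relate $f_{i,t}$ to the states $(i,w_i,C,t)$ with $C\in S_i$, and
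relate $h_i$ to all $(i,C,u)$ with $C\in S_i$. By \eqref{eq:sat}, each state
can be given the common label of its relatives, and $h_N$ is labeled $P$.
The choices with bit $w_i$ match the choice of $h_{i-1}$, because their
successor with tag $t$ is related to $f_{i,t}$. The choice of $f_{i,t}$ is
matched by the only choice of each relative. We obtain a counterexample
of size $O(N^2K\log K)$.

Conversely, let $(\cE,\cR)$ be a counterexample with fewer than $K^2/2$
edges.

\begin{claim}
For each $i\le N$ there is a word $w$ of length $i$ such that, for at least
$K/2$ tags $t$, some winning state $g_t$ is related to $(i,C,t)$ for all
$C\in S(w)$.
\end{claim}

\noindent\textbf{Proof of the claim.}
First consider any winning state $e$ that is related to $s$ or to a hidden
state of level less than $N$. Fix a winning choice $\nu$ of $e$. It is
matched by a measure that is uniform on $K$ open states with distinct
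tags. By Proposition~\ref{prop:match}(b), for each $t$ it has a successor
$f_t$ labeled $P_t$. In particular, $e$ has at least $K$ outgoing edges.
Let $g_t$ be a successor of a winning choice of $f_t$, so that $g_t$ is
winning. Suppose that $\nu$ is matched by a choice $\mu$ of $s$ or of a
hidden state, and let $(i,b,C,t)$ be the successor of $\mu$ with tag $t$.
Then
\begin{equation}
\label{eq:tag}
  f_t\R(i,b,C,t)\qquad\text{and}\qquad g_t\R(i,C,t).
\end{equation}
The first relation holds because $\mu(\cR(f_t))>0$ and no other successor
of $\mu$ is labeled $P_t$. The second follows from it by
Proposition~\ref{prop:match}(a).

Taking $e=q_\cE$ proves the claim for $i=0$. Suppose that it holds for
$i-1$ with the word $w$. Each of the states that it provides has at least
$K$ outgoing edges, so two of them coincide. Thus there are tags $u\neq v$
and a winning state $e$ related to both $(i-1,C,u)$ and $(i-1,C,v)$ for
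every $C\in S(w)$. Apply \eqref{eq:tag} to $e$ and to a matching choice of
each of these states. All these choices have the same bit $b$, which can
be read from the label of any $f_t$. Exactly $K/2$ tags satisfy
$u\cdot t\neq v\cdot t$. For each of them, $g_t$ is related to $(i,C_i,t)$
and to $(i,C[i,b],t)$ for every $C\in S(w)$. This is the claim for $i$, with
the word $wb$.

\medskip
For $i=N$, comparing labels gives $S(w)=\{\top\}$, so $\varphi$ is
satisfiable. Hence, if $\varphi$ is unsatisfiable, every counterexample has
at least $K^2/2$ edges.

Finally, let $K$ be the least power of $2$ that is at least
$N^{\lceil2/\epsilon\rceil}$. Under either size measure,
$K\le n=O(N^2K^2\log K)$. If $\varphi$ is satisfiable, an approximation
within $O(n^{1/2-\epsilon})$ is therefore
$O(N^3K^{2-2\epsilon}\log^2K)=o(K^2)$. Comparing it with $K^2/2$ decides
satisfiability for all large $N$.
\end{proof}

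\section{Related Work}
\label{sec:related}

\noindent\textbf{Smallest Counterexamples:}
The notion of counterexample, the size measure and the statements (A) and
(B) are due to Chadha and Viswanathan \cite{cv}. Their proof of (A) already
uses acyclic MDPs and a formula of the form $\psi_0$. Their reduction for
(B) uses a formula that grows with the instance, but it has two features
beyond the statement (B) that ours lacks: it produces a Markov chain, and
they remark that it carries over to the safety fragment of
$\mathsf{ACTL}^*$. We have not found an earlier proof of (B) that avoids
the PCP theorem, or an earlier lower bound with a polynomial factor.

\medskip
\noindent\textbf{Subsystems and Partial Policies:}
Later work has mostly required a counterexample to be a subsystem of the
given model \cite{wjakb14}. Funke, Jantsch and Baier \cite{fjb20} reduce
from clique to show that finding a smallest such subsystem is
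$\NP$-complete even for acyclic Markov chains. Heck et al.\ \cite{hrrbj26}
reduce from vertex cover to show $\NP$-hardness of finding smallest policy
causes, which are partial policies that enforce a specification. The star
in our remark is a routine covering reduction of the same kind. Our gap
reductions do not apply to subsystems, since they rely on one state of the
counterexample being simulated by several states of the system.

\medskip
\noindent\textbf{Sources of the Technique:}
The idea of choosing a clause at random, and letting a controller that
cannot see it announce an assignment, is due to Papadimitriou and
Tsitsiklis \cite{pt87}. They used it to show that unobserved MDPs are
$\NP$-hard to control. The sets $S(w)$ are the usual subset construction
for such a controller. An inapproximability proof without PCPs, in which a
small automaton is forced to reveal a satisfying assignment, was given by
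Pitt and Warmuth \cite{pw93} for consistent finite automata.
Section~\ref{sec:short} uses the familiar distance property of the
Hadamard code. What we add is the observation that a small counterexample
is forced to act as a blind controller, although the MDP itself is fully
observable.

\section{Conclusions and Future Work}
\label{sec:concl}

The $\NP$-completeness and the inapproximability of smallest
counterexamples both follow from the single transition rule
\eqref{eq:rule}. For the size measure of \cite{cv}, and assuming
$\PT\neq\NP$, the resulting exponent is optimal. We leave open whether the
exponent $1/2$ in Theorem~\ref{thm:short} can be raised, and whether an
equally elementary argument gives a polynomial gap when the system is a
Markov chain.

\end{document}
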